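# Sharp lower bounds for the $L_p$ risk of estimators of an analytic density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation in $L_p(\mathbb R)$ of a density that is analytic in a strip and has bounded $L_2$ norm on its boundary. For $1\le p<2$, under a bound on a moment of order $\lambda\ge 2/p-1$, we find the exact asymptotic minimax risk. We also find the exact factor, always greater than one, lost by the best estimators with a fixed kernel and a constant, nonrandom bandwidth. For $p>2$ we show that a minimax conjecture of Guerre and Tsybakov, taken over the whole class, fails by a factor of at least $\sqrt2$. This answers a uniformity question of Mason in the negative for $p>2$.

## 1. Introduction

Our starting point is a limit theorem of Mason (2009). Let $X_1,\dots,X_n$ be i.i.d. with density $f$. Write $\widehat g(t)=\int e^{itx}g(x)\,dx$, fix $\gamma,L>0$, and set

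$$N(g)^2=\frac1{2\pi}\int\cosh(2\gamma t)\,|\widehat g(t)|^2dt,\qquad \mathcal F=\{f:\ f\text{ is a density and }N(f)^2\le L\}.$$

These densities extend analytically to the strip $|y|<\gamma$, with $\int|f(x+iy)|^2dx\le L$. Mason also requires boundedness on the strip. That requirement changes nothing below, because our lower bounds use only band-limited densities.

With $K_h=h^{-1}K(\cdot/h)$, a kernel estimator is

$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i).\tag{1}$$

We call it *standard* if $K\in L_p\cap L_\infty$ is fixed and the $h_n$ are constants with $h_n\to0$ and $nh_n\to\infty$. Let $Z$ be standard normal and $\|f\|_{p/2}=(\int f^{p/2})^{2/p}$. For an arbitrary estimator $\widetilde f_n$ put

$$z_p=(E|Z|^p)^{1/p},\qquad \psi_n=z_p\sqrt{\frac{\log n}{2\pi\gamma n}},\qquad \Delta_n=\frac{\|\widetilde f_n-f\|_p}{\psi_n\|f\|_{p/2}^{1/2}}.$$

Mason takes the sinc kernel $S(x)=\sin x/(\pi x)$ and $h_n=2\gamma/\log n$. He proves that

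$$Ew(\Delta_n)\to w(1)\tag{2}$$

for $p\ge2$, each fixed $f\in\mathcal F$, and every loss $w\ge 0$ that is continuous at 1 and grows at most exponentially. He asks whether (2) is uniform on $\mathcal F$, or on $\mathcal F\cap\{\|f\|_{p/2}\le M\}$. He also records the conjecture of Guerre and Tsybakov (1998) that the corresponding minimax risk tends to $w(1)$. For $1\le p<2$, his limit theorems for the stochastic error assume a moment of order $\lambda>2/p-1$.

Our first aim is to find the best possible risk for $1\le p<2$, both under this moment condition and at its excluded endpoint. For example, take $p=1$ and the class $\mathcal F\cap\{E|X|\le M\}$, where $M$ exceeds the infimum $M_0$ of $E|X|$ over $\mathcal F$. We shall prove that

$$\inf_{\widetilde f_n}\sup_fE\|\widetilde f_n-f\|_1\sim\frac{\sqrt5}{2\pi}\sqrt{\frac{M-M_0}{\gamma}}\;\frac{\log n}{\sqrt n}.\tag{3}$$

For standard kernel estimators the optimal constant has $\sqrt6$ in place of $\sqrt5$.

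Our second aim is to show that for $p>2$ no estimator satisfies (2) uniformly, when $w$ is strictly increasing. On the densities with $\|f\|_{p/2}\ge n^{-a}$, where $0<a<1-2/p$, the minimax value of $(E\Delta_n^p)^{1/p}$ tends to $\sqrt{1+a}$.

Both results have the same cause. A part of $f$ with mass $m$ is observed with $L_2$ noise of order $\sqrt{m/n}$, up to logarithms. At frequency $T$ the class allows perturbations of $L_2$ size $e^{-\gamma T}$. On that part one must therefore estimate all frequencies up to $(2\gamma)^{-1}\log(n/m)$, rather than $(2\gamma)^{-1}\log n$. When $p\neq2$, parts of very small mass can dominate $\int f^{p/2}$.

We do not determine the constants for $\lambda<2/p-1$. For $p>2$ and $a\ge1-2/p$ we give only a lower bound.

Section 2 contains the results and their proofs. Section 3 compares them with earlier work and draws the consequences for the conjecture.

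## 2. Main results and proofs

The letters $C$ and $c_0$ denote positive constants that may change from line to line and do not depend on $n$ or $f$. We use two classical facts.

**Fact 1** (Rosenthal (1970); von Bahr and Esseen (1965)). *For independent centered $\xi_i$, the moment $E|\sum\xi_i|^p$ is at most $C_p\{(\sum E\xi_i^2)^{p/2}+\sum E|\xi_i|^p\}$ if $p\ge2$. It is at most $2\sum E|\xi_i|^p$ if $1\le p\le2$.*

**Fact 2** (Anderson (1955)). *If $\mathbf Z$ is standard normal in $\mathbb R^d$ and $\mathcal C$ is convex and symmetric, then $P(\mathbf Z+u\in\mathcal C)\le P(\mathbf Z\in\mathcal C)$ for all $u$.*

**Lemma 1.** *Let $\xi$ be a finite sum of independent centered variables, each bounded by $\kappa$, and let $\sigma^2=\operatorname{Var}\xi$. For $p\ge1$ and $\varepsilon>0$ there is a $C=C(p,\varepsilon)$ such that*

$$E|\xi|^p\le(1+\varepsilon)z_p^p\sigma^p+\begin{cases}C\kappa^p,&p\le2,\\ C\kappa^{p-2}\sigma^2,&p>2.\end{cases}$$

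*If $\sigma\ge C\kappa$, then also $E|\xi+u|^p\ge(1-\varepsilon)z_p^p\sigma^p$ for every real $u$.*

*Proof.* Along any sequence with $\kappa/\sigma\to0$, the variable $\xi/\sigma$ converges in law to $Z$. By Fact 1 all its absolute moments converge too. If moreover $u/\sigma\to u_0\in[-\infty,\infty]$, Fatou's lemma gives $\liminf E|(\xi+u)/\sigma|^p\ge E|Z+u_0|^p\ge z_p^p$. This settles the case of large $\sigma/\kappa$. For bounded $\sigma/\kappa$, use $E|\xi|^p\le\sigma^p$ if $p\le2$ and Fact 1 if $p>2$. □

We shall also need a bias bound. Suppose that $0\le\widehat K\le1$ and $\widehat K=1$ on $[-1,1]$. Then for $f\in\mathcal F$ and $T>0$,

$$\|f-K_{1/T}*f\|_q\le Ce^{-\gamma T},\qquad 2\le q\le\infty.\tag{4}$$

This follows from Plancherel's theorem for $q=2$, from Fourier inversion and the Cauchy–Schwarz inequality for $q=\infty$, and by interpolation in between.

For $B\ge1$, call a density $g$ *$B$-regular* if $\widehat g$ vanishes off $[-B,B]$ and

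$$g(x+z)\le(1+B|z|)^Bg(x)\quad\text{for all real }x,z.\tag{5}$$

Call it *regular* if this holds for some $B$. Regular densities are positive. Mixtures, and convolution with a probability measure, preserve $B$-regularity.

Let $\lambda>0$ be the order of the moment under consideration, with $\lambda=1$ when $p>2$. Define $\varphi$ as the convolution of two densities: the one proportional to $(1+x^2)^{-1-\lambda/2}$, and an even Schwartz density with compactly supported Fourier transform. Since $1+x^2\le(1+|z|)^2(1+(x+z)^2)$, the densities $\varphi_b=b^{-1}\varphi(\cdot/b)$, $b\ge b_0>0$, are $B$-regular with a common $B$. Also $\int|x|^\lambda\varphi<\infty$, and $N(\varphi_b)\to0$ as $b\to\infty$.

Our basic lower bound allows the cutoff frequency to depend on location.

**Proposition 1.** *Fix $p\ge1$, $B\ge1$ and $\varepsilon>0$. Let $g_n$ be $B$-regular densities, and let $A_n$ be a nonempty finite union of intervals $[l,l+1)$, $l\in\mathbb Z$. Let $T_n$ be constant on each of these intervals, with $B^{-1}\log n\le T_n\le B\log n$. Assume that for large $n$*

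$$\inf_{A_n}g_n\ge n^{\varepsilon-1},\qquad\int_{A_n}g_ne^{2\gamma T_n}\le n^{1-\varepsilon}.\tag{6}$$

*Let $\mathcal V_n$ be the set of band-limited densities $f$ with $|f-g_n|\le n^{-\varepsilon/4}g_n$ and $N(f-g_n)\le n^{-\varepsilon/4}$. Put*

$$\rho_n^p=z_p^p\int_{A_n}\Big(\frac{g_nT_n}{\pi n}\Big)^{p/2}.$$

*Then for every $0<c<1$,*

$$\inf_{\widetilde f_n}\sup_{f\in\mathcal V_n}P_f\big(\|\widetilde f_n-f\|_p>c\rho_n\big)\to1.$$

Now let $1\le p<2$, $\nu=2/p-1$ and $\lambda\ge\nu$. Put $\mu(f)=\int|x|^\lambda f$ and $M_0=\inf_{\mathcal F}\mu$. For a finite $M>M_0$ define

$$\mathcal G=\{f\in\mathcal F:\mu(f)\le M\},\qquad r(\widetilde f_n)=\sup_{f\in\mathcal G}\big(E\|\widetilde f_n-f\|_p^p\big)^{1/p},\qquad R_n=\inf_{\widetilde f_n}r(\widetilde f_n).$$

Finally set

$$\alpha=\lambda+1-\frac1p,\qquad\tau=\frac{\lambda+1/2}{\alpha}>1.$$

**Proposition 2.** *In this setting the following hold.*

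(i) *If $\lambda>\nu$, then $Q=\sup_{\mathcal G}\|f\|_{p/2}$ is finite and $R_n\sim\psi_n\sqrt Q$.*

(ii) *If $\lambda=\nu$, then $\tau=2-p/2$ and*

$$R_n\sim\psi_n\sqrt{M-M_0}\,\big[p\,(\tau^{1+1/\nu}-1)\log n\big]^{\nu/2}.$$

(iii) *Let $\Lambda=\sqrt\tau$ if $\lambda>\nu$, and $\Lambda=\sqrt\tau\,(\tau^{1+1/\nu}-1)^{-\nu/2}$ if $\lambda=\nu$. Then $\Lambda>1$, and every standard kernel estimator satisfies*

$$\liminf_{n\to\infty}r(f_n)/R_n\ge\Lambda.$$

*For each $\varepsilon>0$, some standard kernel estimator satisfies $\limsup r(f_n)/R_n\le\Lambda+\varepsilon$.*

Taking $p=\lambda=1$ gives (3) and $\Lambda=\sqrt{6/5}$.

**Proposition 3.** *Let $p>2$ and $0<M\le\infty$. Suppose that $\delta_n\downarrow0$ and $\log(1/\delta_n)/\log n\to a\in[0,\infty)$. Put $\mathcal F_n=\{f\in\mathcal F:\delta_n\le\|f\|_{p/2}\le M\}$.*

(i) *For every $c<\sqrt{1+\min(a,1)}$, we have $\inf_{\widetilde f_n}\sup_{\mathcal F_n}P_f(\Delta_n>c)\to1$.*

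(ii) *If $a<1-2/p$ and $0<r\le p$, then $\inf_{\widetilde f_n}\sup_{\mathcal F_n}(E\Delta_n^r)^{1/r}\to\sqrt{1+a}$.*

### 2.1. Proof of Proposition 1

Write $g=g_n$. Choose a real even function $k$ with $\|k\|_2=1$ such that $\widehat k$ is smooth, vanishes near 0 and off $[-1,1]$, and $c_3:=\sqrt\pi\,k(0)>c$. This is done by approximating $\widehat k=\sqrt\pi\,1_{[-1,1]}$. Fix $c<c_1<c_2<c_3$.

Cut each unit interval of $A_n$ into $\lceil\log^2n\rceil$ equal cells. Denote the centers by $x_j$ and put $T_j=T_n(x_j)$. For a fixed $\ell>0$ define

$$v_j(x)=\Big(\frac{T_j}{ng(x_j)}\Big)^{1/2}k\big(T_j(x-x_j)\big),\qquad f_\theta=g\Big(1+\sum_j\theta_jv_j\Big),\qquad|\theta_j|\le\ell.$$

**Step 1. For large $n$, every $f_\theta$ belongs to $\mathcal V_n$.** The supports of $\widehat g$ and $\widehat v_j$ are eventually disjoint, so $\int gv_j=0$. For every $r$ we have the Paley–Wiener bound $|k(x+iy)|\le C_re^{|y|}(1+|x|)^{-r}$. Also

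$$\sum_j(1+|x-x_j|)^{-2}\le C\log^2n.\tag{7}$$

Hence (6) gives $\sum_j|v_j|\le Cn^{-\varepsilon/2}\log^3n$.

Take $\chi$ with $\widehat\chi$ smooth, compactly supported and equal to 1 on $[-B,B]$. Then $g(x+i\gamma)=\int g(x-y)\chi(y+i\gamma)\,dy$. So (5) yields $|g(x+i\gamma)|\le Cg(x)$, and

$$|(gv_j)(x+i\gamma)|\le Ca_j(1+|x-x_j|)^{-2},\qquad a_j^2=g(x_j)T_je^{2\gamma T_j}/n.$$

By the Cauchy–Schwarz inequality, (7) and (6),

$$N(f_\theta-g)^2=\int|(f_\theta-g)(x+i\gamma)|^2dx\le C\log^2n\sum_ja_j^2\le Cn^{-\varepsilon}\log^5n.$$

**Step 2. Reduction to finitely many points.** On $A_n$ put $\sigma=(gT_n/\pi n)^{1/2}$ and $e=(\widetilde f_n-f_\theta)/\sigma$. Let $\Pi_n$ be the probability measure on $A_n$ with density proportional to $\sigma^p$.

Draw the $\theta_j$ independently and uniformly from $[-\ell,\ell]$, and draw the sample from $f_\theta$. Independently of these, draw $Y_1,\dots,Y_d$ i.i.d. from $\Pi_n$, where $d$ is fixed. If $\|\widetilde f_n-f_\theta\|_p\le c\rho_n$, then $\int|e|^pd\Pi_n\le(cz_p)^p$. Markov's inequality, applied conditionally to the $Y_i$, gives

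$$\big(1-(c/c_1)^p\big)\,P\big(\|\widetilde f_n-f_\theta\|_p\le c\rho_n\big)\le P\Big(\frac1d\sum_{i=1}^d|e(Y_i)|^p\le(c_1z_p)^p\Big).\tag{8}$$

By (5), the density of $\Pi_n$ is bounded uniformly in $n$. So with probability tending to one, the $Y_i$ are at mutual distances at least $(\log n)^{-1/2}$.

**Step 3. A Gaussian limit.** Condition on values $y_1,\dots,y_d$ with this separation. Let $j(i)$ index the cell containing $y_i$, put $\vartheta_i=\theta_{j(i)}$, and freeze all other coordinates of $\theta$. We allow the points, the frozen coordinates and the estimator to vary arbitrarily with $n$. The resulting bound is therefore uniform in them.

Let $f^0$ be the density with $\vartheta=0$. Then $f_\theta=f^0(1+\vartheta\cdot s)$, where $s_i=gv_{j(i)}/f^0$. By Step 1, $\int s_if^0=0$, and $f^0/g\to1$ and $s_i\to0$ uniformly. For $j=j(i)$, (5) and dominated convergence give

$$n\int gv_j^2=\int k^2(u)\,\frac{g(x_j+u/T_j)}{g(x_j)}\,du\to1.$$

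The contribution of $|x-x_j|>\frac13(\log n)^{-1/2}$ to this integral tends to zero. The Cauchy–Schwarz inequality then shows that $n\int s_is_lf^0\to\delta_{il}$.

Under $f^0$, the vector $W_n=\sum_{m\le n}s(X_m)$ thus converges in law to $\mathbf Z$. Each of its exponential moments stays bounded, because the summands are centered and uniformly small. A Taylor expansion gives

$$\prod_{m\le n}\big(1+\vartheta\cdot s(X_m)\big)-\exp\big(\vartheta\cdot W_n-|\vartheta|^2/2\big)\to0\tag{9}$$

in probability. Both terms are at most $e^{\vartheta\cdot W_n}$. So (9) also holds in mean, boundedly in $\vartheta\in[-\ell,\ell]^d$.

Next, $e(y_l)=\zeta_l-\sum_iG_{li}\vartheta_i$, where $\zeta_l=(\widetilde f_n-f^0)(y_l)/\sigma(y_l)$ and

$$G_{li}=\sqrt\pi\Big(\frac{g(y_l)T_{j(i)}}{g(x_{j(i)})T_n(y_l)}\Big)^{1/2}k\big(T_{j(i)}(y_l-x_{j(i)})\big)\to c_3\delta_{il}.$$

The limit follows from the length of the cells when $l=i$. When $l\ne i$ it follows from (5), the separation and the decay of $k$. For large $n$, the event on the right of (8) therefore implies

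$$\zeta/c_3-\vartheta\in\mathcal C:=\Big\{u\in\mathbb R^d:\ \frac1d\sum_l|u_l|^p\le(c_2z_p/c_3)^p\Big\}.$$

By (9), the conditional probability of this is at most $E_{f^0}\Phi(W_n)+o(1)$, where

$$\Phi(y)=\sup_{u\in\mathbb R^d}\,(2\ell)^{-d}\int_{[-\ell,\ell]^d}1\{u-\vartheta\in\mathcal C\}\,e^{\vartheta\cdot y-|\vartheta|^2/2}d\vartheta.$$

The function $\Phi$ is continuous and grows at most exponentially, so $E_{f^0}\Phi(W_n)\to E\Phi(\mathbf Z)$. In the integral defining $E\Phi(\mathbf Z)$, apply Fact 2 on $\{|y|_\infty\le\ell+\sqrt\ell\}$ and drop the indicator elsewhere. This gives

$$E\Phi(\mathbf Z)\le(1+\ell^{-1/2})^dP(\mathbf Z\in\mathcal C)+P(|\mathbf Z|_\infty>\sqrt\ell).$$

In (8), let $n\to\infty$, then $\ell\to\infty$, and then $d\to\infty$. Since $c_2<c_3$, the law of large numbers gives $P(\mathbf Z\in\mathcal C)\to0$. □

### 2.2. Proof of Proposition 2

We repeatedly use the identities $(1+\nu)p/2=1$ and $\nu p/2=1-p/2$. For $\lambda=\nu$ we have $\tau=1+\nu p/2$ and

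$$2\int_0^{p/2}(1+\nu s)^{1/\nu}ds=p\,(\tau^{1+1/\nu}-1)<p\,\tau^{1/\nu},\tag{10}$$

which shows that $\Lambda>1$. For $\lambda>\nu$, Hölder's inequality gives

$$\int f^{p/2}\le(1+\mu(f))^{p/2}\Big(\int(1+|x|^\lambda)^{-1/\nu}dx\Big)^{1-p/2},$$

so $Q<\infty$. Let $\mathcal G^\circ$ be the set of regular densities $g$ with $N(g)^2<L$ and $\mu(g)<M$.

**Lemma 2.** *We have $\inf_{\mathcal G^\circ}\mu=M_0$ and $\sup_{\mathcal G^\circ}\|g\|_{p/2}=\sup_{\mathcal G}\|f\|_{p/2}$. Moreover,*

$$\limsup_{D\to\infty}\ \sup_{f\in\mathcal G}\int_{|x|>D}|x|^\lambda f\le M-M_0.$$

*Proof.* For $f\in\mathcal G$, the density $\varphi_b*f$ is regular and $N(\varphi_b*f)<N(f)$. As $b\to0$ we have $\mu(\varphi_b*f)\to\mu(f)$. Jensen's inequality gives $\|\varphi_b*f\|_{p/2}\ge\|f\|_{p/2}$. If $\mu(f)=M$, first mix $f$ with a small proportion of a member of $\mathcal G$ having a smaller moment. The first two assertions follow.

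If the third fails, there are $\eta>0$, $f_k\in\mathcal G$ and $D_k\to\infty$ with $\int_{|x|\le D_k}|x|^\lambda f_k\le M_0-\eta$. By tightness, a subsequence converges weakly. Fatou's lemma, applied to the Fourier transforms, shows that the limit has a density in $\mathcal F$. Its moment is at most $M_0-\eta$, a contradiction. □

**Step 1. The lower bound in (i).** Apply Proposition 1 with a fixed $g_n=g\in\mathcal G^\circ$, with $A_n=[-D,D)$ and $T_n=(1-\varepsilon)\log n/(2\gamma)$. Condition (6) holds, and $\mathcal V_n\subset\mathcal G$ eventually. Let $D\to\infty$ and $\varepsilon\to0$, and use Lemma 2.

**Step 2. The lower bound in (ii).** Fix $g\in\mathcal G^\circ$, $0<M_1<M-\mu(g)$ and $0<\varepsilon<p/4$. Let $A_n$ be the union of the intervals $[l,l+1)$ with $n^\varepsilon\le|l|\le n^{p/2-\varepsilon}$. Define

$$\omega(x)=1+\nu\frac{\log|x|}{\log n},\qquad I_n=\int_{A_n}\frac{\omega^{1/\nu}}{|x|}\,dx,\qquad q_n=\frac{M_1\,\omega^{1/\nu}}{I_n\,|x|^{1+\nu}}\,1_{A_n}.$$

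Then $\mu(q_n)=M_1$ and $m_n:=\int q_n\to0$. The densities

$$g_n=(1-m_n)g+\varphi*q_n$$

are $B$-regular with a common $B$. They satisfy $N(g_n)\le N(g)+m_nN(\varphi)$. Because $\nu\le1$, they also satisfy $\mu(g_n)\le\mu(g)+M_1+m_n\mu(\varphi)$. Hence $\mathcal V_n\subset\mathcal G$ for large $n$.

On $A_n$ we have

$$g_n\ge c_0q_n\ge c_0n^{-1+2\varepsilon/p}/\log n\ge n^{\varepsilon-1}.\tag{11}$$

At points whose distance from the complement of $A_n$ is at least $\log n$, we have $g_n\ge(1-o(1))q_n$ uniformly. The other points contribute $o(1)$ to $I_n$. Therefore

$$\int_{A_n}(\omega g_n)^{p/2}\ge(1-o(1))\,M_1^{p/2}I_n^{1-p/2}.\tag{12}$$

On $[l,l+1)$ take $T_n=(2\gamma)^{-1}\log(n^{1-2\varepsilon}|l|^\nu)$. Then $\int_{A_n}g_ne^{2\gamma T_n}\le Cn^{1-2\varepsilon}\mu(g_n)$, so (6) holds. Also $2\gamma T_n\ge(1-2\varepsilon-o(1))\,\omega\log n$. By (12),

$$\rho_n\ge(1-o(1))\,\psi_n\sqrt{(1-2\varepsilon)M_1}\;I_n^{\nu/2},\qquad I_n\sim2\log n\int_\varepsilon^{p/2-\varepsilon}(1+\nu s)^{1/\nu}ds.$$

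Apply Proposition 1, let $\varepsilon\to0$ and $M_1\to M-M_0$, and use (10).

**Step 3. The upper bounds.** Choose an even $K$ such that $\widehat K$ is smooth and compactly supported, $0\le\widehat K\le1$, $\widehat K=1$ on $[-1,1]$, and $\|K\|_2^2\le(1+\varepsilon)/\pi$. Put $\Gamma_0=\{|x|<2\}$ and $\Gamma_j=\{2^j\le|x|<2^{j+1}\}$ for $j\ge1$. Consider

$$f_n^*(x)=\frac1n\sum_{i=1}^nT(x)K\big(T(x)(x-X_i)\big)$$

with one of the following two choices:

$$\text{(V)}\quad T(x)=\frac1{2\gamma}\log\big(n\,2^{j\nu}(1+j)^4\big)\ \text{ on }\Gamma_j;\qquad\qquad\text{(C)}\quad T(x)\equiv\frac{\tau\log n}{2\gamma}.$$

Choice (C) gives a standard kernel estimator. Write $T_j$ for the value of $T$ on $\Gamma_j$, and put $\beta=Ef_n^*-f$ and $\xi=f_n^*-Ef_n^*$. All bounds below are uniform in $f\in\mathcal G$.

*The bias.* In case (V), Hölder's inequality and (4) give

$$\int_{\Gamma_j}|\beta|^p\le C2^{j(1-p/2)}e^{-p\gamma T_j}=Cn^{-p/2}(1+j)^{-2p}.$$

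In case (C), put $b=n^{1/(2\alpha)}$. Then $\|\beta\|_2\le Cb^{-\lambda-1/2}$ by (4), and $\int|x|^\lambda|\beta|\le C$. On $|x|\le b$ use Hölder's inequality, and on $|x|>b$ use $\|\cdot\|_p\le\|\cdot\|_1^\nu\|\cdot\|_2^{1-\nu}$. This yields

$$\|\beta\|_p\le Cb^{1/p-1/2}\,b^{-\lambda-1/2}+Cb^{-\lambda\nu}\,b^{-(\lambda+1/2)(1-\nu)}\le Cb^{-\alpha}.$$

In both cases $\|\beta\|_p\le Cn^{-1/2}=o(\psi_n)$.

*The stochastic term.* Let $b_n$ be the largest power of 2 not exceeding $(n/\log n)^{1/(1+\lambda)}$. Let $U$ be independent of $X_1$, with density proportional to $|K|^p$. For $j\ge1$, Fact 1 and Markov's inequality give

$$\int_{\Gamma_j}E|\xi|^p\le C(T_j/n)^{p-1}P(X_1+U/T_j\in\Gamma_j)\le C\Big(\frac{\log n+j}{n}\Big)^{p-1}2^{-j\lambda}.$$

Sum this over the $j$ with $2^j\ge b_n$. On $|x|<b_n$ use Lemma 1 with $\kappa=C\log n/n$. We obtain

$$E\|\xi\|_p^p\le(1+\varepsilon)^2\psi_n^p\int_{|x|<b_n}(\omega\bar f)^{p/2}+C\Big(\frac{\log n}n\Big)^{p-1/(1+\lambda)},\tag{13}$$

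where now $\omega=2\gamma T/\log n$ and

$$\bar f(x)=\int H(x,y)f(y)\,dy,\qquad H(x,y)=T(x)K^2\big(T(x)(x-y)\big)/\|K\|_2^2.$$

The last term in (13) is $o(\psi_n^p)$ if $\lambda>\nu$, and $O(\psi_n^p)$ if $\lambda=\nu$.

Fix $D\ge2$. The members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz, so $\bar f-f\to0$ uniformly. Hence

$$\int_{|x|\le D}(\omega\bar f)^{p/2}=\omega_0^{p/2}\int_{|x|\le D}f^{p/2}+o(1),\tag{14}$$

where $\omega_0=1$ in case (V) and $\omega_0=\tau$ in case (C). On the remaining range, Hölder's inequality gives

$$\int_{D<|x|<b_n}(\omega\bar f)^{p/2}\le\Big(\int_{|x|>D}|x|^\lambda\bar f\Big)^{p/2}\Big(\int_{D<|x|<b_n}\omega^{1/\nu}|x|^{-\lambda/\nu}dx\Big)^{1-p/2}.\tag{15}$$

If $|x-y|\le1$, then $|T(x)-T(y)|\le C$. The substitution $x=y+s/T(y)$ and dominated convergence show that $\int_{|x-y|\le1}H(x,y)\,dx\to1$ uniformly in $y$. If $|x-y|>1$, then $H(x,y)\le C|x-y|^{-\lambda-2}/\log n$. It follows that

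$$\int_{|x|>D}|x|^\lambda\bar f\le\Big(\frac D{D-1}\Big)^\lambda\int_{|y|>D-1}|y|^\lambda f+o(1).\tag{16}$$

*Case 1. $\lambda>\nu$.* The function $\omega$ is uniformly bounded on $|x|<b_n$. So (15) is arbitrarily small when $D$ is large, and

$$\limsup r(f_n^*)/\psi_n\le(1+\varepsilon)^{2/p}\sqrt{\omega_0Q}.$$

*Case 2. $\lambda=\nu$.* Here $\log b_n\sim(p/2)\log n$. In case (V) we have $\omega(x)=1+\nu\log|x|/\log n+o(1)$ uniformly on $D<|x|<b_n$. By (10), the last integral in (15) is then asymptotic to $p(\tau^{1+1/\nu}-1)\log n$. In case (C) it is asymptotic to $p\tau^{1/\nu}\log n$. The term (14) and the remainder in (13) are of smaller order. By (16) and Lemma 2, the limit superior of the first integral on the right of (15) is at most $M-M_0$, after letting $D\to\infty$.

Since $\varepsilon$ is arbitrary, (V) completes the proofs of (i) and (ii), and (C) gives the last assertion of (iii).

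**Step 4. A good kernel estimator needs a small bandwidth.** Let $f_n$ be a standard kernel estimator, and write $h=h_n$. In proving (iii) we may assume that $\liminf r(f_n)/R_n$ is finite, and pass to a subsequence realizing it. Then $r(f_n)\le Cn^{-1/2}\log n$. We claim that

$$\frac{\|K\|_2^2}{h}\ge(\tau-o(1))\frac{\log n}{2\pi\gamma}.\tag{17}$$

Fix $g\in\mathcal G^\circ$ and a small $\varepsilon>0$. Put

$$b=n^{(1-\varepsilon)/(2\alpha)},\qquad m=\eta b^{-\lambda},\qquad T^*=(1-2\varepsilon)\frac{\tau\log n}{2\gamma},$$

where $\eta>0$ satisfies $\mu(g)+2\eta\mu(\varphi)<M$. For $1\le|t|\le T^*$ consider the four functions

$$(1-m)g(x)+m\varphi_b(x)(1\pm\cos tx),\qquad(1-m)g(x)+m\varphi_b(x)(1\pm\sin tx).$$

For large $n$ they are densities, since $\widehat\varphi(bt)=0$. Their moments are less than $M$. Their second summands have $N$-norm at most $Cmb^{-1/2}e^{\gamma T^*}=Cn^{-\varepsilon\tau/2}$. So all four belong to $\mathcal G$.

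At each of them the $L_p$ norm of the bias is at most $r(f_n)$. Taking differences, we see that $u(x)=m\varphi_b(x)e^{-itx}$ satisfies $\|u-K_h*u\|_p\le2r(f_n)$. Integrate against $\varphi_b(x)e^{itx}$ and use Parseval's identity and Hölder's inequality. This gives

$$m\,\Big|\int\big(1-\widehat{K_h}(t+s)\big)\,\widehat\varphi(bs)^2\,ds\Big|\le C\,r(f_n)\,b^{-1/p}.$$

Let $\pi_b$ be the even probability density proportional to $\widehat\varphi(bs)^2$. Uniformly in $1\le|t|\le T^*$,

$$|1-\pi_b*\widehat{K_h}(t)|\le C\,r(f_n)\,b^\alpha\le Cn^{-\varepsilon/2}\log n\to0.$$

Therefore $2\pi\|K_h\|_2^2\ge\|\pi_b*\widehat{K_h}\|_2^2\ge(2-o(1))T^*$. This proves (17), and shows in particular that $K\neq0$.

**Step 5. The cost of that bandwidth.** Let $f$ be $B$-regular and let $\eta>0$. By (5),

$$\begin{aligned}n\operatorname{Var}f_n(x)&\ge(1+B\eta)^{-B}f(x)\,\min_{v\in\mathbb R}\int_{-\eta}^{\eta}(K_h(z)-v)^2dz\\&=(1+B\eta)^{-B}\,\frac{f(x)}h\Big[\int_{-\eta/h}^{\eta/h}K^2-\frac h{2\eta}\Big(\int_{-\eta/h}^{\eta/h}K\Big)^2\Big].\end{aligned}$$

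Since $K\in L_p$, the subtracted term is $O(h^\nu)$. Let $n\to\infty$ and then $\eta\to0$, and apply Lemma 1 with $\kappa=2\|K\|_\infty/(nh)$. We obtain

$$E|f_n(x)-f(x)|^p\ge(1-o(1))\,z_p^p\Big(\frac{f(x)\|K\|_2^2}{nh}\Big)^{p/2},\tag{18}$$

uniformly on any sets on which $nhf(x)\to\infty$ uniformly. Here $f$ may depend on $n$, provided $B$ does not.

First take $f=g\in\mathcal G^\circ$ and integrate (18) over $[-D,D]$. Together with (17) and Lemma 2, this proves (iii) for $\lambda>\nu$. For every $\lambda\ge\nu$ it also shows that $1/h\le Cn\,r(f_n)^2\le C\log^2n$.

For $\lambda=\nu$, repeat the construction of $g_n$ in Step 2 with the constant weight $\omega\equiv\tau$. Then $g_n\in\mathcal G$ eventually, (11) and (12) remain valid, and $I_n\sim\tau^{1/\nu}(p-4\varepsilon)\log n$. By (11), $nhg_n\to\infty$ uniformly on $A_n$. Now (17), (18) and (12) give

$$r(f_n)\ge(1-o(1))\,\psi_n\sqrt{\tau M_1}\,\big[(p-4\varepsilon)\log n\big]^{\nu/2}.$$

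Let $\varepsilon\to0$ and $M_1\to M-M_0$, and compare with (ii). □

### 2.3. Proof of Proposition 3

For (i) we may assume $a<1$. Indeed, if $a\ge1$, then $\mathcal F_n$ eventually contains the class defined by $n^{-a'}$, for any $0<a'<1$. Put

$$m_n=2\delta_n/\|\varphi\|_{p/2},\qquad g_n=m_n\varphi+(1-m_n)\varphi_{b_n},$$

where $b_n\to\infty$ so fast that $\|\varphi_{b_n}\|_{p/2}=b_n^{2/p-1}\|\varphi\|_{p/2}=o(\delta_n)$. Then $N(g_n)\to0$. Also $\|f\|_{p/2}\sim2\delta_n$ uniformly on $\mathcal V_n$, so $\mathcal V_n\subset\mathcal F_n$ eventually.

Take $A_n=[-D,D)$ and $T_n=(1+a-2\varepsilon)\log n/(2\gamma)$, with $0<\varepsilon<(1-a)/2$. On $A_n$ the density $g_n$ lies between constant multiples of $m_n=n^{-a+o(1)}$, so (6) holds. Moreover,

$$\rho_n^p\ge\psi_n^p\,(1+a-2\varepsilon)^{p/2}\,m_n^{p/2}\int_{-D}^D\varphi^{p/2}.$$

Proposition 1, with $D$ large and $\varepsilon$ small, proves (i). It also gives the lower bound in (ii).

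For the upper bound use (1) with $K=S$ and $1/h_n=T=(2\gamma)^{-1}\log(n/\delta_n)$. By (4), the $L_p$ norm of the bias is at most $C(\delta_n/n)^{1/2}$. This is $o(\psi_n\|f\|_{p/2}^{1/2})$ uniformly on $\mathcal F_n$.

The variance satisfies $\sigma^2\le n^{-1}(S_{1/T})^2*f$. Young's inequality therefore gives $\|\sigma^2\|_q\le T\|f\|_q/(\pi n)$ for $q=1$ and $q=p/2$. By Lemma 1,

$$E\|f_n-Ef_n\|_p^p\le(1+\varepsilon)z_p^p\Big(\frac{T\|f\|_{p/2}}{\pi n}\Big)^{p/2}+C\Big(\frac Tn\Big)^{p-1}.$$

The last term is $o(\psi_n^p\delta_n^{p/2})$ because $a<1-2/p$. Since $2\gamma T\sim(1+a)\log n$, this proves (ii) for $r=p$. Jensen's inequality covers $r<p$. □

## 3. Connections to known risk bounds

### 3.1. Connection to results of Mason and Stepanova

Inequality (15) is a weighted form of Lemma 1 of Mason (2009), who credits its idea to Devroye. Step 2 of Section 2.2 constructs densities for which it is asymptotically an equality. Proposition 2(ii) shows that Mason's condition $\lambda>2/p-1$ cannot be relaxed to equality: at the endpoint every estimator loses a factor of order $(\log n)^{1/p-1/2}$.

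The closest later work known to us is Stepanova (2011). She proves a local upper bound with the constant of Guerre and Tsybakov for $1\le p<\infty$, assuming a moment of order $\lambda>2/p-1$ when $p<2$. She leaves lower bounds open.

Her class restricts the $L_p$ norm of the boundary values, and her neighborhoods shrink to a fixed density. In that setting a constant bandwidth attains her bound. On $\mathcal G$, where the restriction is in $L_2$, Proposition 2(iii) shows that no standard kernel estimator is asymptotically minimax, however large $\lambda$ is. For $p=1$ and $\lambda>1$ the best such estimators lose the factor $\sqrt{1+1/(2\lambda)}$. The remedy (V) makes the bandwidth smaller in the tails, and it does not depend on $\lambda$, $M$ or $L$.

### 3.2. Connection to other work on $L_p$ risk

Hasminskii and Ibragimov (1990) showed that unrestricted tails change minimax rates for $p<2$. For classes of finite smoothness, see also Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014). These papers concern rates rather than constants.

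Devroye (1992) studied the $L_1$ error of kernels whose Fourier transform equals one near the origin, as in Step 3 of Section 2.2. Pointwise lower bounds with a normalization depending on the density appear in Patschkowski and Rohde (2016). The Gaussian limit in Step 3 of Section 2.1 is the classical argument of Hájek and Le Cam; see Ibragimov and Hasminskii (1981).

### 3.3. The conjecture of Guerre and Tsybakov

Guerre and Tsybakov (1998) found the exact $L_p$ constants for analytic functions in Gaussian white noise. Their conjecture for densities is that

$$\inf_{\widetilde f_n}\sup_fEw(\Delta_n)\to w(1),\qquad p\ge2.$$

Mason (2009) states it with the supremum over an unspecified subclass of $\mathcal F$. Stepanova (2011) states it over the whole class. Schipper (1996) proved it for $p=2$ and quadratic loss.

**Corollary 1.** *Let $p>2$ and $0<M\le\infty$, and let $w\ge0$ be nondecreasing. Put*

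$$\mathcal R_n(w)=\inf_{\widetilde f_n}\ \sup\big\{Ew(\Delta_n):\ f\in\mathcal F,\ \|f\|_{p/2}\le M\big\}.$$

*Then $\liminf\mathcal R_n(w)\ge w(c)$ for every $0<c<\sqrt2$. If $w(x)/x^r\to\infty$ as $x\to\infty$ for every $r$, then $\mathcal R_n(w)\to\infty$.*

*Proof.* The first assertion is Proposition 3(i) with $\delta_n=1/n$.

For the second, fix $b$ so large that every $\varphi_{b'}$ with $b'\ge b$ belongs to the class, and put $g=\varphi_b$. For $0<s<1$ let $g_s=sg+(1-s)\varphi_{b(s)}$, with $b(s)\ge b$ so large that $\|g_s\|_{p/2}\le2s\|g\|_{p/2}$. The class is convex, so it contains $g_s$. Also $\|g_s\|_p\to0$ as $s\to0$.

Fix $n$ and an estimator. Suppose that $q=P_g(\|\widetilde f_n\|_p>2u)>0$ for some $u>0$. Since $g_s\ge sg$, for small $s$ the risk at $g_s$ is at least

$$s^nq\;w\Big(\frac{u}{\psi_n(2s\|g\|_{p/2})^{1/2}}\Big).$$

This tends to infinity as $s\to0$. So an estimator with finite maximal risk vanishes almost surely under $g$. Its risk at $g$ is then $w\big(\|g\|_p/(\psi_n\|g\|_{p/2}^{1/2})\big)$, which tends to infinity with $n$. □

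Thus, for $p>2$ and strictly increasing $w$, the conjecture is false on both classes named in Mason's question, and (2) is uniform on neither. For exponential losses, which (2) allows, the minimax risk is not even bounded.

These counterexamples rely on densities with $\|f\|_{p/2}\to0$, and Proposition 3 measures how small this norm may be. For $p>2$ and $w(x)=x^r$ with $0<r\le p$, the conjectured limit holds on $\mathcal F_n$ if and only if $a=0$.

## References

1. T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.* — Proc. Amer. Math. Soc., **6** (1955), 170–176.
2. B. von Bahr, C.-G. Esseen, *Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$.* — Ann. Math. Statist., **36** (1965), 299–303.
3. L. Devroye, *A note on the usefulness of superkernels in density estimation.* — Ann. Statist., **20** (1992), 2037–2056.
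4. A. Goldenshluger, O. Lepski, *On adaptive minimax density estimation on $\mathbb R^d$.* — Probab. Theory Related Fields, **159** (2014), 479–543.
5. E. Guerre, A. Tsybakov, *Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$.* — Probab. Theory Related Fields, **112** (1998), 33–51.
6. R. Hasminskii, I. Ibragimov, *On density estimation in the view of Kolmogorov's ideas in approximation theory.* — Ann. Statist., **18** (1990), 999–1010.
7. I. Ibragimov, R. Hasminskii, *Statistical Estimation: Asymptotic Theory.* Springer, New York (1981).
8. A. Juditsky, S. Lambert-Lacroix, *On minimax density estimation on $\mathbb R$.* — Bernoulli, **10** (2004), 187–220.
9. D. M. Mason, *Risk bounds for kernel density estimators.* — Zap. Nauchn. Sem. POMI, **363** (2009), 66–104.
10. T. Patschkowski, A. Rohde, *Adaptation to lowest density regions with application to support recovery.* — Ann. Statist., **44** (2016), 255–287.
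11. H. P. Rosenthal, *On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables.* — Israel J. Math., **8** (1970), 273–303.
12. M. Schipper, *Optimal rates and constants in $L_2$-minimax estimation of probability density functions.* — Math. Methods Statist., **5** (1996), 253–274.
13. N. Stepanova, *On estimation of analytic density function in $L_p$.* — arXiv:1110.1904 (2011).
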